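# What Does an Early-Stopped Diagonal Linear Network Minimize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier showed that the running average of a diagonal linear network, trained from a small initialization, solves the lasso when the lasso path satisfies a monotonicity condition. We ask what is minimized when the average is taken differently, or not at all, and whether another penalty can replace the lasso when the condition fails. Under monotonicity and a slope bound, the average after a burn-in minimizes least squares with the generalized minimax concave penalty, and the unaveraged network globally minimizes a criterion of best-subset type. We then find all designs for which a penalty exists. If each face of the symmetric convex hull of the columns contains the point of its affine hull nearest to the origin, every way of averaging has an exact penalty. For any other design, no way of averaging has one, convex or not.

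## 1 Introduction

**Context.** Let $X\in\mathbb R^{n\times d}$ be a nonzero design with columns $X_j$. Let $M=X^\top X$ and $\ell_y(x)=\frac12\|y-Xx\|^2$. A diagonal linear network (DLN) writes $x=u\circ v$ and follows the gradient flow in $(u,v)$ of
$$\ell_y(u\circ v)+\tfrac\lambda2\big(\|u\|^2+\|v\|^2\big),\qquad\lambda\ge0. \tag{1.1}$$
For $\lambda=0$ and vanishing initialization, the flow ends at a least-squares solution of minimal $1$-norm [22].

Berthier [4] extended this description to finite times. Let $x(\mu)$ be a minimizer of
$$\operatorname{Lasso}(x,\mu)=\ell_y(x)+\big(\lambda+\tfrac1\mu\big)\|x\|_1 .$$
If every coordinate of $\mu x(\mu)$ is monotone, then the average of the trajectory over the rescaled time interval $[0,s]$ asymptotically minimizes $\operatorname{Lasso}(\cdot,s)$. Without monotonicity, [4] bounds the suboptimality.

This theorem concerns one particular average, which starts at time zero and has uniform weights. One usually discards a burn-in, uses exponential weights, or keeps the last iterate. Do these estimators minimize a penalized loss too? And when the running average misses the lasso, have we only chosen the wrong penalty?

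**Contributions.** We answer both questions. For the first, the way of averaging selects the penalty. Under monotonicity and a slope bound on the lasso path, we obtain the last two rows below (Thms. 2.1 and 2.2).

| Output | Penalty | Case $M=I$, $\lambda=0$ |
|---|---|---|
| average over $[0,b]$ | lasso [4] | soft thresholding |
| average over $[a,b]$ | generalized minimax concave | firm thresholding |
| last iterate | squared norm of the shortest dual certificate | hard thresholding |

For the second, we prove a dichotomy that holds for every design, weight decay and averaging scheme (Thm. 2.3). A penalty exists if and only if the design is *centered*, a geometric condition that involves neither the scheme nor $\lambda$. Thus, if the running average is a penalized least-squares estimator at all, it solves the lasso. For $\lambda=0$, this remains true when the strength of the penalty may be tuned to the response (Thm. 2.4). Gaussian designs cease to be centered at $d\sim\sqrt{\pi n/2}$ (Prop. 2.5).

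**Outline.** Sec. 2 states the results and discusses earlier work. Sec. 3 proves the existence results and Sec. 4 the nonexistence results.

**Notations.** Projecting $y$ onto the column space $Y$ of $X$ changes $\ell_y$ by a constant. We therefore take $y\in Y$, and "almost every" refers to Lebesgue measure on $Y$. Scalar functions act on vectors coordinatewise, $\mathbf 1$ is the all-ones vector, and $\operatorname{ri}$ denotes relative interior.

We say that $q\in Y$ *certifies* $x\in\mathbb R^d$ if $X^\top q\in\partial\|x\|_1$. Equivalently, $\|X^\top q\|_\infty\le1$ and $\langle q,Xx\rangle=\|x\|_1$.

The lasso fit $Xx(\mu)$ does not depend on the choice of minimizer. It is differentiable in $\mu$ except at finitely many *breakpoints* (Sec. 3.3).

## 2 Statement of the results

**Setting.** As in [4], the flow starts from $u=\sqrt\varepsilon\,\beta$ and $v=\sqrt\varepsilon\,\gamma$, with $\beta_i\neq\pm\gamma_i$ for all $i$. We write $x^\varepsilon(s)$ for $u\circ v$ at time $t=\frac s2\log\frac1\varepsilon$.

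An *averaging scheme* is a probability measure $\nu$ on $(0,\infty)$ with bounded support. Its output is
$$x^\varepsilon_\nu=\int x^\varepsilon(s)\,\nu(\mathrm ds).$$
We write $x^\varepsilon_{[a,b]}$ when $\nu$ is uniform on $[a,b]$, and $x^\varepsilon_\nu(y)$ to display the response. Outputs stay bounded as $\varepsilon\to0$ (Prop. 3.1). Accumulation points always refer to this limit.

### 2.1 Connection to concave penalties under a monotonicity assumption

For $0\le a\le b$ with $b>0$, define
$$\operatorname{GMC}(x,a,b)=\ell_y(x)+\lambda\|x\|_1+\frac1b\Big(\|x\|_1-\min_{\tilde x}\Big\{\|\tilde x\|_1+\frac a2\|X(x-\tilde x)\|^2\Big\}\Big).$$
The last term is Selesnick's generalized minimax concave penalty [18] in its standard scaling, with level $1/b$ and concavity parameter $a/b$. For $M=I$ it is the minimax concave penalty of [23]. For $a=0$ the objective is $\operatorname{Lasso}(x,b)$.

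**Theorem 2.1.** *Let $0\le a<b$. Suppose that the lasso minimizers can be chosen so that every coordinate of $\mu x(\mu)$ is monotone on $(0,b]$. If $a>0$, suppose also that*
$$\|M(x(b)-x(a))\|_\infty\le\frac1a-\frac1b. \tag{2.1}$$
*Then $\operatorname{GMC}(x^\varepsilon_{[a,b]},a,b)\to\min_x\operatorname{GMC}(x,a,b)$ as $\varepsilon\to0$.*

So the stopping time sets the level of the penalty, and the discarded fraction of the trajectory is its concavity parameter.

For the last iterate, define
$$\Omega(x)=\min\{\|q\|^2: q\text{ certifies }x\},\qquad\min\emptyset=+\infty .$$
This depends only on the sign pattern of $x$. For $M=I$ it is the number of nonzero coordinates.

**Theorem 2.2.** *Suppose that the monotonicity assumption of Thm. 2.1 holds. Let $s\in(0,b)$ not be a breakpoint, and suppose that*
$$\Big\|\frac{\mathrm d}{\mathrm ds}Mx(s)\Big\|_\infty\le\frac1{s^2}. \tag{2.2}$$
*Then every accumulation point of $x^\varepsilon(s)$ is a global minimizer of*
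$$\ell_y(x)+\lambda\|x\|_1+\frac{\Omega(x)}{2s^2}, \tag{2.3}$$
*and also of $\operatorname{GMC}(\cdot,s,s)$.*

Conditions (2.1) and (2.2) are the unit slope bound behind the strong screening rules for the lasso [19].

The assumptions allow $d\gg n$. For instance, suppose that the columns have unit norm and pairwise correlations at most $1/(2k-1)$ in absolute value. Suppose also that the lasso path is unique and $k$-sparse on $(0,b]$. On a piece of the path with support $I$ and signs $\sigma$, we have $\frac{\mathrm d}{\mathrm d\mu}x_I=\mu^{-2}(M_{II})^{-1}\sigma$. The usual Neumann series estimate [20] gives
$$\|(M_{II})^{-1}\sigma-\sigma\|_\infty\le1,\qquad\|M_{I^cI}(M_{II})^{-1}\sigma\|_\infty\le1 .$$
The first bound gives monotonicity, and the second gives (2.1) and (2.2).

### 2.2 Existence of a penalty in the general case

A *penalty* is any function $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It may depend on $X,\lambda,\nu,\varepsilon,\beta$ and $\gamma$. It may not depend on $y$, since otherwise every estimator would have one.

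Call $X$ *centered* if every proper face of
$$B=\operatorname{conv}(\pm X_1,\dots,\pm X_d)$$
contains the point of its affine hull nearest to $0$. For a scheme $\nu$, define
$$R_\nu(x)=\inf_\zeta\int\Big[\lambda\|\zeta(s)\|_1+\frac{\Omega(\zeta(s))}{2s^2}+\frac12\|X(\zeta(s)-x)\|^2\Big]\nu(\mathrm ds),$$
where $\zeta$ ranges over step functions with $\int\zeta\,\mathrm d\nu=x$. This is the proximal average construction [2], applied to the penalties in (2.3).

**Theorem 2.3.** *Fix $\lambda\ge0$ and an averaging scheme $\nu$.*

*(a) Let $X$ be centered. For almost every $y$, and for every $y$ if $\nu$ has no atoms, all accumulation points of $x_\nu^\varepsilon(y)$ minimize $\ell_y+R_\nu$. Moreover, the assumptions of Thms. 2.1 and 2.2 hold for all $y$, all $a<b$, and all $s$ that are not breakpoints.*

*(b) Let $X$ not be centered. There are $\delta>0$ and responses $y_i$, $i\in\mathbb Z/k\mathbb Z$, whose outputs $x_i^\varepsilon=x_\nu^\varepsilon(y_i)$ satisfy*
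$$\frac1k\sum_i\big[\ell_{y_i}(x^\varepsilon_i)-\ell_{y_i}(x^\varepsilon_{i+1})\big]\ge\delta \tag{2.4}$$
*for all small $\varepsilon$. Consequently, for each such $\varepsilon$ and every penalty $R$, some $i$ satisfies*
$$(\ell_{y_i}+R)(x_i^\varepsilon)\ge\inf(\ell_{y_i}+R)+\delta .$$
*The $y_i$ can be chosen outside any given null set.*

Inequality (2.4) passes to accumulation points, so (b) rules out the conclusion of (a) for every penalty. In particular, a penalty exists for one scheme if and only if one exists for all schemes. This happens if and only if the running average solves the lasso for every response.

One might still hope that the running average follows the regularization path of some $R$, with a response-dependent matching between time and regularization strength. The next result excludes this.

**Theorem 2.4.** *Let $\lambda=0$ and let $X$ not be centered. There are $\delta>0$ and pairs $(y_i,s_i)$, $i\in\mathbb Z/k\mathbb Z$, whose outputs $x_i^\varepsilon=x^\varepsilon_{[0,s_i]}(y_i)$ satisfy*
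$$\ell_{y_i}(x^\varepsilon_{i+1})\le\ell_{y_i}(x^\varepsilon_i)-\delta\qquad\text{for every }i$$
*and all small $\varepsilon$.*

Given any $R$, choose $i$ that maximizes $R(x_i^\varepsilon)$. Then $x_{i+1}^\varepsilon$ fits $y_i$ strictly better than $x_i^\varepsilon$ does, and its penalty is no larger.

### 2.3 Examples

**Proposition 2.5.** *(a) If $M$ is invertible, then $X$ is centered if and only if $M^{-1}$ is diagonally dominant.*

*(b) Let $X$ have i.i.d. standard normal entries, with $n\to\infty$ and $\log d=o(\sqrt n)$. The probability that $X$ is centered tends to $1$ if $\limsup d/\sqrt n<\sqrt{\pi/2}$, and to $0$ if $\liminf d/\sqrt n>\sqrt{\pi/2}$.*

Part (a) restates the known equivalence between the positive cone condition of [10] and diagonal dominance [9]. It covers orthogonal designs, nonnegatively equicorrelated designs and the step-function design of the one-dimensional fused lasso [19].

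Here is a small instance of Thm. 2.3(b), verified in Sec. 4.3. Take $X_1=(1,0)$, $X_2=(2,1)$, $\lambda=0$ and $\frac1{17}<s<\frac3{50}$. For $y=(30,-10)$, the last iterate tends to $x=(0,10)$. For $\tilde y=(27,-12)$, it tends to $\tilde x=(27,0)$. A penalty would have to satisfy
$$195.5=\ell_y(x)-\ell_y(\tilde x)\le R(\tilde x)-R(x)\le\ell_{\tilde y}(x)-\ell_{\tilde y}(\tilde x)=194.5 .$$

### 2.4 Related work and final remarks

**Additional related work.** The case $a=0$ of Thm. 2.1 is Thm. 2.1 of [4]. For $\lambda=0$, the small-initialization limit was derived in [3, 16]. Berthier and Pillaud-Vivien [5] removed the genericity assumptions and identified the limit with the inverse scale space flow.

Several facts about that flow guided this paper. Osher et al. [14] view it as a debiased lasso and relate its time average to the lasso. Burger et al. [7] prove its equivalence with variational regularization under sufficient conditions that include diagonal dominance. The saddle-point conditions for the GMC objective come from [18, 24]. To our knowledge, the penalties of Thms. 2.1 and 2.2 have not been connected to these dynamics beyond the orthogonal case, and no necessary condition for the existence of an arbitrary penalty was known.

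For gradient flow on $x$ itself, early stopping has an exact quadratic penalty for every design [1]. For mirror descent, Paik et al. [15] compare early stopping and penalization through inequalities. Kur et al. [13] observe numerically that early-stopped DLNs stay close to an explicit regularization path. Thms. 2.3 and 2.4 determine when such a description of DLNs can be exact at vanishing initialization.

Impossibility results for implicit regularizers are known in other models [8, 21], and the Pareto formulation of Thm. 2.4 follows [8]. Testing whether an estimator is a gradient field is a standard way to rule out a penalty [12]. Our contribution is to show that the test fails for every design that is not centered and every scheme. A strict form of centeredness appears in polytope theory under the name "perfectly centered" [11].

**Final remarks.** The nonexistence results concern exact descriptions that hold for almost all responses. They give no estimate of $\delta$. They are compatible with approximate guarantees, and with exact ones on a subset of responses, such as Thms. 2.1 and 2.2. For a large overparametrized Gaussian design, the end point of training has a variational description that is valid for all responses, while the early-stopped network has no penalty.

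## 3 Existence of a penalty — proofs of the results

### 3.1 Sketch of the proofs

As $\varepsilon\to0$, the integrated residual moves in the polar polytope $K$ of $B$ and slides along its faces. The rescaled lasso residual is the projection of a ray onto $K$. Under monotonicity the two curves agree. A secant line of this curve, extended back to time zero, then gives the dual certificate for Thm. 2.1. A tangent line gives the certificate for Thm. 2.2.

For a design that is not centered, we find responses for which the two curves separate just before training stops. The resulting correction to the fitted values has nonzero curl as a function of $y$. No penalized estimator behaves in this way.

**Additional notations for the proofs.** Primes denote derivatives in $s$. Set
$$K=\{q\in Y:\|X^\top q\|_\infty\le1\},\qquad J(f)=\max_{q\in K}\langle q,f\rangle=\min\{\|x\|_1:Xx=f\}.$$
Let $\Pi$ be the projection onto $K$. The normal cone at $q\in K$ is $\mathcal N(q)=\{f\in Y:\langle q,f\rangle=J(f)\}$. It is generated by the vectors $\pm X_j$ whose constraint is active at $q$.

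### 3.2 The small-initialization limit

A *limit trajectory* on $[0,S]$ is a Lipschitz curve $\theta$ with $\theta(0)=0$ such that
$$\psi(s):=\frac{\theta(s)}{1+\lambda s}\in K,\qquad f(s):=y-\theta'(s)\in\mathcal N(\psi(s))\quad\text{for a.e. }s. \tag{3.1}$$
Let $\theta^\varepsilon(s)=\int_0^s(y-Xx^\varepsilon)$. We need a version of the convergence theorems of [5, 16] that is pointwise and allows weight decay. The doubling of variables and the Lyapunov function below are taken from [4].

**Proposition 3.1.** *(i) The trajectories $x^\varepsilon$ are bounded on $[0,S]$, uniformly for small $\varepsilon$.*

*(ii) If $\theta$ is a limit trajectory on $[0,S]$, then $\theta^\varepsilon\to\theta$ uniformly.*

*(iii) If moreover $f$ is constant near $s\in(0,S)$, then $Xx^\varepsilon(s)\to f(s)$ and $\|x^\varepsilon(s)\|_1\to J(f(s))$.*

*Proof.* Set $\Lambda=\log\frac1\varepsilon$, $A=[X,-X]$, $\alpha=\frac12(\beta+\gamma,\beta-\gamma)$ and $\xi^\varepsilon=\frac14\big((u+v)^2,(u-v)^2\big)$. Then $Xx^\varepsilon=A\xi^\varepsilon$ and $\|x^\varepsilon\|_1\le\langle\mathbf 1,\xi^\varepsilon\rangle$.

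With $E(\xi)=\frac12\|y-A\xi\|^2+\lambda\langle\mathbf 1,\xi\rangle$, the flow reads $(\xi^\varepsilon)'=-\Lambda\,\xi^\varepsilon\circ\nabla E(\xi^\varepsilon)$. Hence $E(\xi^\varepsilon)$ is nonincreasing, and
$$\xi^\varepsilon=\alpha^2\circ\exp(-\Lambda w^\varepsilon),\qquad w^\varepsilon:=(1+\lambda s)\mathbf 1-A^\top\theta^\varepsilon,\qquad(w^\varepsilon)'=\nabla E(\xi^\varepsilon). \tag{3.2}$$

(i) The decrease of $E$ bounds $A\xi^\varepsilon$, and therefore $\theta^\varepsilon$. By (3.2), $\langle w^\varepsilon,\xi^\varepsilon\rangle\le\|\alpha\|^2/\Lambda$. So
$$(1+\lambda s)\langle\mathbf 1,\xi^\varepsilon\rangle=\langle w^\varepsilon,\xi^\varepsilon\rangle+\langle\theta^\varepsilon,A\xi^\varepsilon\rangle$$
is bounded.

(ii) Let $w=(1+\lambda s)\mathbf 1-A^\top\theta\ge0$. For a.e. $s$, (3.1) gives $f=A\xi$ with $\xi\ge0$ and $\langle w,\xi\rangle=0$. These $\xi$ are bounded, because $\langle\mathbf 1,\xi\rangle=J(f)$.

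The function $h(\xi)=\sum_j\big(\xi_j\log(\xi_j/\alpha_j^2)-\xi_j+\alpha_j^2\big)$ is convex and nonnegative, and $\nabla h(\xi^\varepsilon)=-\Lambda w^\varepsilon$. Therefore
$$\tfrac12\big(\|\theta^\varepsilon-\theta\|^2\big)'=\langle w^\varepsilon-w,\xi^\varepsilon-\xi\rangle\le\langle w^\varepsilon,\xi^\varepsilon-\xi\rangle\le\frac{h(\xi)-h(\xi^\varepsilon)}\Lambda\le\frac C\Lambda .$$

(iii) On an open interval $I\ni s$, take $\xi$ constant. Each $w_j$ is affine and nonnegative on $I$, so it is identically zero or positive there. In the second case $\xi_j=0$, and $\xi_j^\varepsilon\to0$ on $I$ by (ii) and (3.2). Thus $\langle w',\xi\rangle=0$. Also $\langle w,\xi^\varepsilon\rangle$ and $\langle w',\xi^\varepsilon\rangle$ tend to $0$ pointwise and boundedly on $I$.

Now
$$\|A\xi^\varepsilon-f\|^2=\langle(w^\varepsilon-w)',\xi^\varepsilon-\xi\rangle=-\Big(\tfrac1\Lambda\langle\mathbf 1,\xi^\varepsilon\rangle+\langle w^\varepsilon-w,\xi\rangle\Big)'-\langle w',\xi^\varepsilon\rangle ,$$
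whose integral over $I$ tends to $0$. Hence
$$E(\xi^\varepsilon)-E(\xi)=\langle w',\xi^\varepsilon\rangle+\tfrac12\|A\xi^\varepsilon-f\|^2$$
tends to $0$ in $L^1(I)$. The left side is monotone in time, so it tends to $0$ at every point of $I$. This gives $A\xi^\varepsilon(s)\to f$. Finally,
$$J(Xx^\varepsilon)\le\|x^\varepsilon\|_1\le\langle\mathbf 1,\xi^\varepsilon\rangle=\frac{\langle w,\xi^\varepsilon\rangle}{1+\lambda s}+\langle\psi,A\xi^\varepsilon\rangle ,$$
and both ends tend to $J(f)$. ∎

### 3.3 The lasso path and the faces of $K$

Let $m(s)=s/(1+\lambda s)$. A vector $x$ minimizes $\operatorname{Lasso}(\cdot,s)$ if and only if $m(s)(y-Xx)$ certifies $x$. That certificate then equals $\Pi(m(s)y)$. Define
$$\hat\psi(s)=\Pi(m(s)y),\qquad\hat\theta(s)=(1+\lambda s)\hat\psi(s)=s\,(y-Xx(s)),\qquad\hat f=y-\hat\theta' .$$

Let $F$ be a nonempty face of $K$, possibly $K$ itself. We use the following objects:

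- the direction space $D_F$ of $F$, and the orthogonal projector $P_F$ onto it;
- the normal cone $\mathcal N_F$ at points of $\operatorname{ri}F$, which spans $D_F^\perp$;
- the point $c_F\in D_F^\perp$ of the affine hull of $F$ nearest to $0$;
- the *cell* $C_F=F+\mathcal N_F$, on which $\Pi(\omega)=c_F+P_F\omega$.

Put $f_F(y)=y-P_Fy-\lambda c_F\in D_F^\perp$. When $m(s)y\in C_F$, we have
$$\hat\theta(s)=sP_Fy+(1+\lambda s)c_F,\qquad Xx(s)=f_F(y)-\frac{c_F}s\in\mathcal N_F. \tag{3.3}$$
The cells are finitely many closed convex sets that cover $Y$. So $\hat\theta$ is piecewise affine with finitely many pieces. For each $s$ that is not a breakpoint, there is a face $F$ such that
$$m(s)y\in C_F,\qquad\hat f(s)=f_F(y),\qquad(Xx(s))'=c_F/s^2. \tag{3.4}$$

Call $F$ *good* if $c_F\in\mathcal N_F$, and *bad* otherwise. The face $K$ and its facets are good. For $F\ne K$, the cone $\mathcal N_F$ is generated by the face of $B$ dual to $F$. That face has affine hull $\{p\in D_F^\perp:\langle c_F,p\rangle=1\}$, whose point nearest to $0$ is $c_F/\|c_F\|^2$. Thus **$X$ is centered if and only if all faces of $K$ are good.** If the face in (3.4) is good, then (3.3) gives
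$$\hat f(s)=Xx(s)+c_F/s\in\mathcal N_F\subset\mathcal N(\hat\psi(s)). \tag{3.5}$$

Finally, let $G$ be a facet of a face $F$. Let $e\in D_F\cap D_G^\perp$ be the unit vector pointing out of $F$, and let $\kappa=\langle e,c_G\rangle$. Then
$$\langle e,\cdot\rangle\le\kappa\text{ on }F,\qquad\langle e,\cdot\rangle=\kappa\text{ on }G,\qquad\langle e,\cdot\rangle=0\text{ on }\mathcal N_F,\qquad\langle e,\cdot\rangle\ge0\text{ on }\mathcal N_G. \tag{3.6}$$
The last property holds because $-e$ points into $K$ from $\operatorname{ri}G$.

### 3.4 Proof of Theorem 2.1

We first recall the saddle-point condition of [18].

**Lemma 3.2.** *Let $0\le a\le b$ with $b>0$, let $x^*,\tilde x\in\mathbb R^d$, and put $q=aX(x^*-\tilde x)$. Suppose that $q$ certifies $\tilde x$ and that $\big(b(y-Xx^*)+q\big)/(1+\lambda b)$ certifies $x^*$. Then $x^*$ minimizes $\operatorname{GMC}(\cdot,a,b)$.*

*Proof.* For all $x$,
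$$b\operatorname{GMC}(x,a,b)\ge b\,\ell_y(x)-\tfrac a2\|X(x-\tilde x)\|^2+(1+\lambda b)\|x\|_1-\|\tilde x\|_1 .$$
The first assumption gives equality at $x^*$. The right side is convex because $a\le b$. By the second assumption it is minimal at $x^*$. ∎

Let $z(s)=sx(s)$, with $z(0)=0$. This curve vanishes near $0$ and has monotone coordinates. For $s_1\le s_2\le s\le b$, each nonzero coordinate of $z(s_2)-z(s_1)$ therefore has the sign of the same coordinate of $z(s)$. Hence $\hat\psi(s)$ certifies $z(s_2)-z(s_1)$. Since $\hat f=(Xz)'$, taking left derivatives gives
$$\hat f(s_2)\in\mathcal N(\hat\psi(s))\qquad\text{for }0<s_2\le s\le b,\ s_2\text{ not a breakpoint}. \tag{3.7}$$
In particular, $\hat\theta$ is a limit trajectory on $[0,b]$.

Let $x^*$ be an accumulation point of $x^\varepsilon_{[a,b]}$. Prop. 3.1, dominated convergence and (3.7) give
$$Xx^*=y-\frac{\hat\theta(b)-\hat\theta(a)}{b-a},\qquad\|x^*\|_1\le\frac1{b-a}\int_a^bJ(\hat f)=\langle\hat\psi(b),Xx^*\rangle .$$
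So $\hat\psi(b)$ certifies $x^*$. If $a=0$, apply Lemma 3.2 with $\tilde x=0$.

If $a>0$, take $\tilde x=x(a)$. Then
$$q=\frac{ab}{b-a}X\big(x(b)-x(a)\big)=\frac{b\,\hat\theta(a)-a\,\hat\theta(b)}{b-a}.$$
Assumption (2.1) says that $q\in K$. Both $\hat\psi(a)$ and $\hat\psi(b)$ certify $\tilde x$, so
$$\langle q,X\tilde x\rangle=\frac{b(1+\lambda a)-a(1+\lambda b)}{b-a}\,\|\tilde x\|_1=\|\tilde x\|_1 .$$
Thus $q$ certifies $\tilde x$. Since $b(y-Xx^*)+q=\hat\theta(b)$, Lemma 3.2 applies.

In both cases every accumulation point is a minimizer. The outputs are bounded and the objective is continuous, so the values converge. ∎

### 3.5 Proof of Theorem 2.2

Write $H=\ell_y+\lambda\|\cdot\|_1$.

**Lemma 3.3.** *For every design and every $s>0$, the objective (2.3) is at least $H(x(s))$.*

*Suppose that $s$ is not a breakpoint, that (2.2) holds, and that $\hat f(s)\in\mathcal N(\hat\psi(s))$. Then every $x^*$ with $Xx^*=\hat f(s)$ and $\|x^*\|_1\le J(\hat f(s))$ attains this lower bound and minimizes $\operatorname{GMC}(\cdot,s,s)$.*

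*Proof.* Let $q$ certify $x$. Expanding $\ell_y$ around $x(s)$ gives
$$\begin{aligned}H(x)+\frac{\|q\|^2}{2s^2}-H(x(s))={}&\frac12\Big\|X(x-x(s))-\frac qs\Big\|^2+\Big(\lambda+\frac1s\Big)\big(\|x\|_1-\langle\hat\psi(s),Xx\rangle\big)\\&+\frac1s\big(\|x(s)\|_1-\langle q,Xx(s)\rangle\big).\end{aligned} \tag{3.8}$$
All three terms are nonnegative, which proves the lower bound.

Under the additional assumptions, $\hat\psi(s)$ certifies both $x^*$ and $x(s)$. Take $F$ as in (3.4). Condition (2.2) says that $c_F\in K$. The vector $\hat\psi(s)-c_F$ lies in $D_F$, while $Xx^*$ and $Xx(s)$ lie in $D_F^\perp$. So $c_F$ also certifies both $x^*$ and $x(s)$.

By (3.3), $c_F=sX(x^*-x(s))$. Hence all three terms of (3.8) vanish for $(x,q)=(x^*,c_F)$. Also $s(y-Xx^*)+c_F=\hat\theta(s)$, so Lemma 3.2 applies with $a=b=s$ and $\tilde x=x(s)$. ∎

By (3.7) and Prop. 3.1(iii), every accumulation point of $x^\varepsilon(s)$ satisfies the assumptions of Lemma 3.3. This proves Thm. 2.2. ∎

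### 3.6 Proof of Theorem 2.3(a)

All faces are good, so (3.5) shows that $\hat\theta$ is a limit trajectory.

Let $G$ be a facet of a face $F$. Since $c_G\in\mathcal N_G$, (3.6) gives $\kappa\ge0=\langle e,c_F\rangle$. So $c_F$ satisfies every facet inequality of $F$, and $c_F\in F\subset K$. By (3.4), this is (2.2). Integration gives (2.1).

By (2.2), the nonnegative slacks $\lambda+\frac1s\mp\langle X_j,y-Xx(s)\rangle$ are nonincreasing in $s$. A constraint that is active at $\hat\psi(s)$ therefore stays active. Choose a step function $\zeta$ with $X\zeta=\hat f$ and $\|\zeta\|_1=J(\hat f)$. Then $\hat\psi(\mu)$ certifies $\zeta(s)$ for a.e. $s\le\mu$. It follows that $x(\mu)=\frac1\mu\int_0^\mu\zeta$ is a lasso path for which $\mu x(\mu)$ has monotone coordinates. This verifies the assumptions of Thms. 2.1 and 2.2.

We turn to $R_\nu$. For any $\zeta$ with mean $x$, we have $\ell_y(x)+\frac12\int\|X(\zeta-x)\|^2\mathrm d\nu=\int\ell_y(\zeta)\,\mathrm d\nu$. Lemma 3.3 thus yields
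$$\ell_y(x)+R_\nu(x)=\inf_\zeta\int\Big[H(\zeta(s))+\frac{\Omega(\zeta(s))}{2s^2}\Big]\nu(\mathrm ds)\ge\int H(x(s))\,\nu(\mathrm ds). \tag{3.9}$$
The right side is finite, since $0\le H(x(s))\le\ell_y(0)$.

Suppose that no atom of $\nu$ is a breakpoint. This holds for almost every $y$, because there are countably many atoms and, at a breakpoint $s$, the point $m(s)y$ lies on the boundary of a cell.

Let $x^\varepsilon_\nu\to x^*$ along a sequence. Consider the open intervals $I_j$ delimited by the breakpoints that have positive mass. Along a subsequence, the conditional $\nu$-average of $x^\varepsilon$ over each $I_j$ converges to some $\zeta_j$. By Prop. 3.1, $X\zeta_j=\hat f(s)$ and $\|\zeta_j\|_1\le J(\hat f(s))$ for $s\in I_j$. The step function with values $\zeta_j$ has mean $x^*$. By Lemma 3.3, it gives equality in (3.9). ∎

## 4 Nonexistence of a penalty — proofs of the results

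### 4.1 Proof of Theorem 2.3(b)

Let $S>0$ be the largest point of the support of $\nu$.

**Step 1: a ray that enters a bad cell.** Decompose $\omega=\Pi\omega+(\omega-\Pi\omega)$. This shows that the sets $\operatorname{ri}G+\operatorname{ri}\mathcal N_F$, indexed by pairs of faces $G\subset F$, partition $Y$. Such a set has codimension $\dim F-\dim G$. Its points belong exactly to the cells of the faces between $G$ and $F$.

When the codimension is one, we call the set a *wall*. By (3.6), a wall is relatively open in the hyperplane $\langle e,\cdot\rangle=\kappa$. Near the wall, $C_F$ is the side $\langle e,\cdot\rangle\le\kappa$ and $C_G$ is the other side.

Since $X$ is not centered, there are bad faces. Choose $\omega$ in the interior of a bad cell, so close to $K$ that
$$(1+\lambda S)\operatorname{dist}(\omega,K)<\min_{G\text{ bad}}\operatorname{dist}(c_G,\mathcal N_G). \tag{4.1}$$
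We may also require that $\omega$ avoid finitely many proper subspaces: the hyperplanes $e^\perp$, and the linear spans of the sets of codimension at least two in the partition.

Let $\omega_0$ be the first point of the segment $[0,\omega]$ that lies in a bad cell. It satisfies (4.1) by convexity of the distance to $K$. It is not interior to a cell, so it lies on a wall. Let $F,G,e,\kappa$ be the data of this wall. We have $\kappa=\langle e,\omega_0\rangle\ne0$.

If $\kappa<0$, then $G$ is bad by (3.6), and the points just before $\omega_0$ lie in $C_G$. This contradicts the choice of $\omega_0$. So $\kappa>0$, and the points just before $\omega_0$ lie in $C_F$. Therefore $F$ is good and $G$ is bad.

**Step 2: the limit trajectories near this ray.** Let $y_0=\omega_0/m(S)$, and let $U$ be a small open ball around $y_0$. For $y\in U$, the curve $m(s)y$ crosses the wall at time
$$T=T(y)=\frac\kappa{\langle e,y\rangle-\lambda\kappa},\qquad T(y_0)=S.$$
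Before $T$, it meets only good cells. Near $\omega_0$ this follows from the description of the wall. Away from $\omega_0$ it holds because each segment $[0,t\omega_0]$ with $t<1$ is at positive distance from the bad cells. By (3.5), $\hat\theta$ is a limit trajectory on $[0,T]$. Moreover $\hat\psi(T)\in\operatorname{ri}G$.

Let $f^+(y)$ be the projection of $f_G(y)$ onto the cone $\mathcal N_G$, and let $V=f^+-f_G$. The projection is characterized by
$$\langle V,p\rangle\ge0\quad\text{for all }p\in\mathcal N_G,\qquad\langle V,f^+\rangle=0. \tag{4.2}$$
Continue the trajectory after $T$ by $\theta(s)=\hat\theta(T)+(s-T)(y-f^+)$. Then
$$\psi(s)=\hat\psi(T)+\frac{s-T}{1+\lambda s}\,g,\qquad g=y-\lambda\hat\psi(T)-f^+\in-V+D_G .$$
By (4.2), this curve respects the constraints that are active on $G$, and $\langle\psi(s),f^+\rangle=J(f^+)$. The other constraints have slack at time $T$, uniformly for $y$ near $y_0$. After shrinking $U$, we thus obtain a limit trajectory on $[0,S+\eta]$ for some $\eta>0$ and all $y\in U$.

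For $T<s\le S$ we have $\hat f(s)=f_G(y)$, while $f(s)=f^+(y)$. As in Sec. 3.6, atoms of $\nu$ meet the jump times only for a null set of responses. Prop. 3.1 therefore gives, for almost every $y\in U$,
$$Xx_\nu^\varepsilon(y)\to f_\nu(y):=\int\hat f(s,y)\,\nu(\mathrm ds)+\rho(y)V(y),\qquad\rho(y)=\nu\big((T(y),\infty)\big). \tag{4.3}$$

**Step 3: $V(y_0)$ is not a multiple of $e$.** By (3.3),
$$Sf_G(y_0)=c_G+(1+\lambda S)(\omega_0-\Pi\omega_0).$$
By (4.1), this vector is not in $\mathcal N_G$. So $V(y_0)\ne0$.

Suppose that $V(y_0)=\tau e$. The form $\langle e,\cdot\rangle$ is nonnegative on $\mathcal N_G$. It is not identically zero there, since $\mathcal N_G$ spans $D_G^\perp\ni e$. The inequality in (4.2) thus forces $\tau>0$. But $\langle e,f_G(y_0)\rangle=\langle e,y_0\rangle-\lambda\kappa=\kappa/S$, so
$$\langle V(y_0),f^+(y_0)\rangle=\tau\Big(\frac\kappa S+\tau\Big)>0 .$$
This contradicts (4.2). Hence there is $\tilde e\perp e$ with $\langle\tilde e,V(y_0)\rangle>0$. After shrinking $U$, we have $\langle\tilde e,V\rangle>0$ on $U$.

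**Step 4: $f_\nu$ is not a gradient.** For a bounded field $W$ on $U$, consider the distribution
$$\operatorname{curl}W=\partial_e\langle\tilde e,W\rangle-\partial_{\tilde e}\langle e,W\rangle .$$
It vanishes on gradients of locally Lipschitz functions.

For fixed $s$, let $\varphi_s(y)=\frac12\|y\|^2-H(x(s))$. This function is continuous, because the lasso fit is continuous in $y$ and $\|x(s)\|_1=J(Xx(s))$. Suppose that $m(s)y$ lies in the cell of a face $Q$. Then $\|x(s)\|_1=\langle c_Q,Xx(s)\rangle$, and (3.3) gives
$$\varphi_s(y)=\frac12\|f_Q(y)\|^2-\frac{\|c_Q\|^2}{2s^2}.$$
So $\varphi_s$ is locally Lipschitz, with gradient $\hat f(s,\cdot)$ almost everywhere. These gradients are bounded on $U$ uniformly in $s$. By Fubini's theorem, the first term of (4.3) has zero curl.

The field $V$ is Lipschitz, and it is the gradient of $-\frac12\operatorname{dist}(f_G(y),\mathcal N_G)^2$. The function $\rho$ is a nondecreasing function of $\langle e,y\rangle$. The product rule therefore gives
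$$\operatorname{curl}f_\nu=\langle\tilde e,V\rangle\,\partial_e\rho .$$
By the definition of $S$, we have $\rho=0$ where $T(y)>S$ and $\rho>0$ where $T(y)<S$. So $\partial_e\rho$ is a nonzero positive measure on $U$. Hence $\operatorname{curl}f_\nu\ne0$.

**Step 5: conclusion.** Let $U_0\subset U$ be any set of full measure on which (4.3) holds. Suppose that
$$\sum_i\langle f_\nu(y_i),y_{i-1}-y_i\rangle\le0$$
for every finite cycle in $U_0$. Rockafellar's theorem [17, Thm. 24.8] says that such a cyclically monotone map is contained in the subdifferential of a proper convex function. That function is finite on $U_0$, hence finite and locally Lipschitz on $U$. Its gradient equals $f_\nu$ almost everywhere, which contradicts Step 4.

So some cycle in $U_0$ has a positive sum. For this cycle,
$$\sum_i\big[\ell_{y_i}(x_i^\varepsilon)-\ell_{y_i}(x_{i+1}^\varepsilon)\big]=\sum_i\langle Xx_i^\varepsilon,y_{i-1}-y_i\rangle$$
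has a positive limit. This proves (2.4).

If $R$ is infinite at some $x_i^\varepsilon$, the claim about $R$ is immediate. Otherwise the differences $R(x_i^\varepsilon)-R(x_{i+1}^\varepsilon)$ sum to zero. Some $i$ then satisfies $(\ell_{y_i}+R)(x_i^\varepsilon)\ge(\ell_{y_i}+R)(x_{i+1}^\varepsilon)+\delta$. ∎

### 4.2 Proof of Theorem 2.4

For $\lambda=0$, (3.1) is the subgradient flow of $-\langle y,\cdot\rangle$ constrained to $K$. It has a unique Lipschitz solution $\theta(s,y)$ on $[0,\infty)$, along which $\langle y,\theta\rangle$ is nondecreasing [6, Thms. 3.1 and 3.2]. Monotonicity of normal cones gives $\|\theta(s,y)-\theta(s,\tilde y)\|\le s\|y-\tilde y\|$. By Prop. 3.1(ii),
$$Xx^\varepsilon_{[0,s]}(y)\to p(s,y):=y-\theta(s,y)/s .$$

Write $p\prec\tilde p$ if there is $(s,y)$ with $p=p(s,y)$ and $\|y-\tilde p\|<\|y-p\|$. Write $p\leadsto\tilde p$ if a finite chain of such relations leads from $p$ to $\tilde p$. It suffices to find a cycle of $\prec$.

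**Step 1: a relation along which $J$ decreases.** Use Sec. 4.1 with $\nu$ uniform on $[0,1]$, so that $y_0=\omega_0$. Since $G$ is bad, it is not a facet of $K$, and $F\ne K$. So $y_0-\Pi y_0\in\operatorname{ri}\mathcal N_F$ is a nonzero element of $\mathcal N_G$. Its inner product with $y_0$ is positive, which implies $f^+(y_0)\ne0$.

Choose $y\in U$ with $T(y)<1$ and $f^+(y)\ne0$. Put $q=\theta(1,y)$ and $p_0=y-q$. By Step 2 of Sec. 4.1,
$$q=\Pi y-(1-T(y))V(y)\ne\Pi y .$$
Hence $p_0\notin\mathcal N(q)$, that is, $\langle q,p_0\rangle<J(p_0)$. On the other hand, $f^+(y)\in\mathcal N(q)$. So a positive multiple $\bar p$ of $f^+(y)$ satisfies
$$\langle q,p_0\rangle<\langle q,\bar p\rangle=J(\bar p)<J(p_0).$$
For small $t>0$, the point $p_1=p_0+t(\bar p-p_0)$ then satisfies $p_0\prec p_1$ and $0<J(p_1)<J(p_0)$.

**Step 2: every point is a limiting fit.** Fix $p\in Y$ and $s>0$. The continuous map $y\mapsto p+\theta(s,y)/s$ sends $p+K/s$ into itself. By Brouwer's theorem, $p=p(s,y)$ for some $y$.

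Let $r=\max_{q\in K}\|q\|$, and let $q^*$ maximize $\langle y,\cdot\rangle$ on $K$. We have $\frac12(\|\theta-q^*\|^2)'\le\langle y,\theta\rangle-J(y)$. Integrating, and using that $\langle y,\theta\rangle$ is nondecreasing, gives $J(y)-\langle y,\theta(s,y)\rangle\le r^2/(2s)$. Since $\|y-p\|\le r/s$, we obtain
$$J(p)-\langle\theta(s,y),p\rangle\le3r^2/s. \tag{4.4}$$

**Step 3: chains along a segment.** We claim that $p\leadsto\tilde p$ whenever $\langle q,\tilde p-p\rangle>0$ for all $q$ in $\partial J(p)=\{q\in K:\langle q,p\rangle=J(p)\}$.

By monotonicity of $\partial J$, the same strict inequality holds for the subgradients at every point of $[p,\tilde p]$. By compactness, there is $\eta>0$ such that
$$q\in K,\quad\bar p\in[p,\tilde p],\quad J(\bar p)-\langle q,\bar p\rangle\le\eta\quad\Longrightarrow\quad\langle q,\tilde p-p\rangle\ge\eta .$$
Take $s=3r^2/\eta$, and represent each $\bar p\in[p,\tilde p]$ as $p(s,y)$. By (4.4), for every integer $N\ge1$,
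$$\Big\|y-\bar p-\frac{\tilde p-p}N\Big\|^2-\|y-\bar p\|^2\le-\frac{2\eta}{sN}+\frac{\|\tilde p-p\|^2}{N^2}.$$
This is negative for large $N$, uniformly in $\bar p$. So $N$ equal steps form a chain from $p$ to $\tilde p$.

**Step 4: closing the cycle.** We show that $0<J(p)<J(\tilde p)$ implies $p\leadsto\tilde p$.

Suppose first that both points lie in the normal cone of a vertex $q_0$ of $K$. Take $t>0$ with $(1+t)J(p)<J(\tilde p)$. Choose $\bar p$ in the interior of the cone and close to $(1+t)p$. For $q\in\partial J(p)$, the number $\langle q,\bar p-p\rangle$ is close to $tJ(p)>0$. Also $\partial J(\bar p)=\{q_0\}$ and $\langle q_0,\tilde p-\bar p\rangle=J(\tilde p)-J(\bar p)>0$. Step 3 gives $p\leadsto\bar p\leadsto\tilde p$.

In general $\dim Y\ge2$, since designs of rank one are centered. So $Y\setminus\{0\}$ is connected, and it is covered by the finitely many closed normal cones of vertices. We can therefore join $p$ to $\tilde p$ by a finite sequence of nonzero points in which consecutive points share such a cone. Rescale the intermediate points so that $J$ increases strictly along the sequence, and apply the first case.

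In particular $p_0\prec p_1\leadsto p_0$. This cycle consists of finitely many strict inequalities, so they hold with a common margin for small $\varepsilon$. ∎

### 4.3 Proof of Proposition 2.5 and of the example

(a) The proper faces of $B$ are the simplices $\operatorname{conv}(\sigma_iX_i:i\in I)$, for nonempty $I$ and signs $\sigma$. The point of such an affine hull nearest to $0$ is a positive multiple of $X_I(M_{II})^{-1}\sigma$. It lies in the simplex if and only if
$$\sigma_i\big((M_{II})^{-1}\sigma\big)_i\ge0\qquad\text{for all }i\in I. \tag{4.5}$$
This holds for all $\sigma$ exactly when $(M_{II})^{-1}$ is diagonally dominant. That matrix is a Schur complement of $M^{-1}$, and Schur complements preserve diagonal dominance. So it suffices to test $I=\{1,\dots,d\}$.

(b) Suppose first that $d=O(\sqrt n)$. Let $X_{-j}$ be $X$ without its $j$-th column, and let $X_{-j}^\dagger$ be its pseudoinverse. By block inversion, row $j$ of $M^{-1}$ is diagonally dominant if and only if $Z_j:=\|X_{-j}^\dagger X_j\|_1\le1$.

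With probability tending to one, all singular values of $X$, and hence of every $X_{-j}$, are $(1+o(1))\sqrt n$. Condition on such a matrix $X_{-j}$. Then $Z_j$ has mean $(1+o(1))(d-1)\sqrt{2/(\pi n)}$, and it is an $O(n^{-1/4})$-Lipschitz function of $X_j$. Gaussian concentration and a union bound give
$$\max_j\Big|Z_j-d\sqrt{\tfrac2{\pi n}}\Big|\to0\quad\text{in probability}.$$
This proves both claims when $d=O(\sqrt n)$.

For general $d$ above the threshold, let $I$ consist of the first $k=\lfloor(1+\eta)\sqrt{\pi n/2}\rfloor$ indices, with $\eta>0$ small enough that $k\le d$. With probability tending to one, (4.5) fails for some $\sigma$ that depends only on $X_I$, and $q=X_I(M_{II})^{-1}\sigma$ satisfies $\|q\|^2\le2k/n$.

The other columns are independent of $q$. So $\max_{j\notin I}|\langle X_j,q\rangle|<1$, except with conditional probability at most $2d\exp(-n/(4k))\to0$. In that case $q$ exposes $\operatorname{conv}(\sigma_iX_i:i\in I)$ as a face of $B$, and $X$ is not centered. ∎

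In the example of Sec. 2.3, $K=\{q:|q_1|\le1,\ |2q_1+q_2|\le1\}$. Substitution in (3.1) verifies the following limit trajectories on $[0,\frac3{50}]$.

- For $y=(30,-10)$: $f=0$ until time $\frac1{50}$, then $f=10X_2$.
- For $\tilde y=(27,-12)$: $f=0$ until time $\frac1{42}$, then $f=\frac{42}5X_2$ until time $\frac1{17}$, then $f=27X_1$.

Since $X$ is invertible, Prop. 3.1(iii) gives the stated limits.
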